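# P-Values, Pivots and the Half-Nat Toll

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much expected log evidence is lost when a composite null hypothesis is tested with a p-value, or with a nuisance-invariant statistic, in place of the best e-value. Earlier general bounds on this loss grow with the sample size. For nonlattice log-likelihood ratios of finite variance, we compute it up to a vanishing error. Against any weakly compact convex null, the best p-value asymptotically loses at most half a nat, and one half is sharp. Against a finite null, p-values and invariant statistics both lose the mutual information between the evidence and the identity of the best-fitting null. We also give closed forms for p-values in smooth families and for invariant statistics in exponential families.

---

Evidence against a model is nearly always gathered in the presence of a nuisance. We observe $n$ data points and want to rule out a whole family $\mathcal P$ of distributions, whose members may differ by instrument, site, or an unknown parameter. We can report an *e-value*, the payoff of a bet that is at best fair under every member [5, 17]. We can report a p-value. Or we can insist on a *pivot*, a statistic with the same law under every member, which is the goal of nuisance-invariant learning [12]. All three can be turned into bets and compared by their *e-power*, the expected log payoff under an alternative $Q$.

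For a single null distribution the three are equally good. For composite nulls, Zhang, Ramdas and Wang [18] asked whether pivots lose any e-power per observation. He and Cheng [8] recently proved that the total loss is $o(n)$ for finite nulls. For p-values, inverting an e-value and calibrating it back [17] loses $O(\log n)$. These results leave open whether either loss vanishes, stays bounded, or diverges.

We answer this by computing the losses. We first show that a p-value must face a separately chosen worst null at each level of evidence. We then match the resulting bound for convex, finite and smooth nulls (Propositions 4, 6 and 7). For pivots we obtain exact answers for finite nulls and exponential families (Propositions 6 and 8). In the other cases we obtain only a lower bound on what pivots lose.

## 1 Calibrated and Pivotal Evidence

Let $X_1,\dots,X_n$ be i.i.d. on a Polish space. Statistics may use independent uniform variables $U$ on $[0,1]$, which play the role of the joint atomlessness assumption in [18]. Write $P[Y]$ for the expectation when each $X_i\sim P$, and $P[Y;B]=P[Y\mathbf 1_B]$. Norms, uniform integrability and stochastic limits refer to $Q$ unless stated otherwise. The standard normal density, in any dimension, is $\phi$. A real law is *nonlattice* if its characteristic function has modulus less than one away from the origin.

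An e-value is a statistic $E\ge0$ with $P[E]\le1$ for all $P\in\mathcal P$. A p-value satisfies $P(p\le a)\le a$ for all $a\in[0,1]$ and $P\in\mathcal P$. It is *exact* if equality always holds. A *calibrator* is a nonincreasing $f:[0,1]\to[0,\infty]$ with $\int f\le1$. We compare three suprema of $Q[\log E]$:

- $g_n$, over all e-values;
- $c_n$, over calibrated p-values $E=f(p)$;
- $\ell_n$, over pivotal e-values, as in [18].

Set $\bar F(u)=\sup_{P\in\mathcal P}P(E\ge u)$ and $C(E)=\int_0^\infty\bar F(u)\,du$. Since $P(f(p)\ge u)$ is at most the length of $\{f\ge u\}$, we have $C(f(p))\le1$. Conversely, suppose $C(E)\le1$. Then $p=\bar F(E)$ is a p-value, $f(a)=\sup\{u:\bar F(u)\ge a\}$ is a calibrator, and $f(p)\ge E$. Thus
$$c_n=\sup\{Q[\log E]:C(E)\le1\}.$$
A pivot has $C(E)=P[E]$, so $\ell_n\le c_n\le g_n$.

A *gate* is a sequence of events $G_n$ with $Q(G_n^c)=o(1/n)$. For i.i.d. variables of finite variance, $\{|\bar Y-Q[Y_1]|\le\delta\}$ is a gate, because $n(\bar Y-Q[Y_1])^2$ is uniformly integrable. Below, $D\ge0$ and $\sigma>0$ are constants, and we usually omit the dependence of statistics on $n$.

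### 1.1 The Moving Worst Null

It is classical that a least favourable prior can depend on the level of a test [11]. A p-value defines tests at all levels, so all of these priors constrain it together.

**Proposition 1:** Let $\Lambda$ be integrable, and let $T_n=(\Lambda-nD)/(\sigma\sqrt n)$ converge in law to an atomless $T$. Partition $\mathbb R$ into intervals $B_1,\dots,B_m$. Suppose each $\Lambda^{(j)}-\Lambda$ is uniformly integrable and
$$Q\big[Ye^{-\Lambda^{(j)}}\big]\le\sup_{P\in\mathcal P}P[Y]\quad\text{for every statistic }Y\ge0.\tag{1}$$
Then $g_n\le Q[\Lambda^{(1)}]$ and
$$c_n\le\sum_jQ[\Lambda^{(j)};T_n\in B_j]+o(1).\tag{2}$$
If (1) holds only for pivotal $Y$, then (2) holds for $\ell_n$.

**Proof:** The bound on $g_n$ is Jensen's inequality. For (2), let $C(E)\le1$. The right side of (2) is $Q[\Lambda]+O(1)$, so we may assume $Q[\log E]\ge Q[\Lambda]-O(1)$. Then $R=\log E-\Lambda^{(1)}$ has $Q[e^R]\le1$ and $Q[R]\ge-O(1)$. Hence $R$, and with it $\log E-\Lambda$, is bounded in $L^1$.

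Let $a_j\le b_j$ be the endpoints of $\exp(nD+\sigma\sqrt nB_j)$. Put
$$E_j=(\min(E,b_j)-a_j)_+,\qquad w_j=E_j/E.$$
The $w_j$ sum to one, and $\sup_PP[E_j]\le\int_{a_j}^{b_j}\bar F$. By (1),
$$Q\Big[E\sum_jw_je^{-\Lambda^{(j)}}\Big]\le C(E)\le1.$$
Two applications of Jensen's inequality give $Q[\log E]\le\sum_jQ[w_j\Lambda^{(j)}]$.

Since $\log E-\Lambda$ is tight and $T$ is atomless, $w_j-\mathbf 1\{T_n\in B_j\}\to0$ in probability. Therefore
$$\sum_j(w_j-\mathbf 1\{T_n\in B_j\})\Lambda^{(j)}=\sum_j(w_j-\mathbf 1\{T_n\in B_j\})(\Lambda^{(j)}-\Lambda)$$
tends to zero in $L^1$, which proves (2). If $E$ is pivotal, so is every $E_j$, and the same proof applies. ∎

Condition (1) holds when $\Lambda^{(j)}$ is the log-likelihood ratio of $Q^{\otimes n}$ against a mixture of the $P^{\otimes n}$. We will write $t_j=\mathbb E[T\mid T\in B_j]$. To *refine* the partition is to pass along nested partitions that generate the Borel sets, after taking $n\to\infty$.

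Two constructions will supply the matching lower bounds.

**Proposition 2:** Let $G_n$ be a gate and $Z$ an integrable statistic with $Q[(Z-nD)_+^2]=O(n)$.

(a) Suppose $Q[(Z-nD)^2;G_n]\le(1+o(1))n\sigma^2$, and some p-value satisfies $p\le e^{-Z}/\sqrt{2\pi n\sigma^2}$ on $G_n$. Then $c_n\ge Q[Z]-\frac12-o(1)$. If $p$ is exact, the same bound holds for $\ell_n$.

(b) Let $\nu_P=P[e^Z;G_n,\,Z\in\cdot\,]$ and fix $a>0$. If all the $\nu_P$ lie below one measure of mass $a+o(1)$, then $c_n\ge Q[Z]-\log a-o(1)$. If only $\sup_P\nu_P(\mathbb R)\le a+o(1)$, this bound holds for $g_n$.

**Proof:** Cauchy–Schwarz gives $Q[Z;G_n]\ge Q[Z]-o(1)$. For (a), define
$$F(z)=\int_{-\infty}^z\exp\Big(y-\frac{(y-nD)^2}{2n\sigma^2}\Big)dy,\qquad f(p)=\frac1n+\Big(1-\frac1n\Big)F\Big(-\log\big(p\sqrt{2\pi n\sigma^2}\big)\Big).$$
By Fubini's theorem $\int_0^1f\le1$. Jensen's inequality for the density $e^{y-z}$ on $y<z$ gives
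$$\log F(z)\ge z-\frac{(z-1-nD)^2+1}{2n\sigma^2}.$$
Use this on $G_n$, and use $f\ge1/n$ elsewhere.

For (b), let $\nu$ be the common bound. Then $P(e^Z\mathbf 1_{G_n}\ge u)\le\int_{e^z\ge u}e^{-z}d\nu$, so $C(e^Z\mathbf 1_{G_n})\le\nu(\mathbb R)$. Both claims follow by normalizing $1/n+e^Z\mathbf 1_{G_n}$. ∎

### 1.2 Convex Nulls and the Half Nat

Markov's inequality turns a product of e-values into a p-value, but misses a factor of order $\sqrt n$. This factor is familiar from large deviations [1] and from Hoeffding's inequalities [16]. We recover it uniformly over an arbitrary null, by combining a gate with Esseen's Fourier method [4].

**Proposition 3:** Let $\mathcal P$ be arbitrary, and let $W$ be an e-value for one observation, possibly depending on $n$. Suppose $\log W$ is $Q$-a.s. finite and converges in law to a nonlattice law of variance $\sigma^2<\infty$. Put $\Lambda=\sum_i\log W(X_i)$. There are a gate $G_n$ and numbers $\varepsilon_n\to0$ such that
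$$P(\Lambda>z,\,G_n)\le\frac{(1+\varepsilon_n)e^{-z}}{\sqrt{2\pi n\sigma^2}}\quad\text{for all }P\in\mathcal P,\ z\in\mathbb R.\tag{3}$$

**Proof:** Let $G_n$ require that the $\log W(X_i)$ be finite, with empirical distribution function uniformly within $n^{-1/4}$ of their distribution function under $Q$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $Q(G_n^c)\le2e^{-2\sqrt n}$.

Take any sequences $P=P_n\in\mathcal P$ and $z=z_n$. We may assume $P[W]>0$. Set $d\tilde P=W\,dP/P[W]$ and $\omega(y)=e^{-y}\mathbf 1\{y>0\}$. As $P[W]\le1$,
$$P(\Lambda>z,\,G_n)\le e^{-z}\tilde P[\omega(\Lambda-z);G_n].$$
If the distribution functions of $\log W$ under $\tilde P$ and $Q$ differ somewhere by more than $2n^{-1/4}$, then $\tilde P(G_n)\le2e^{-2\sqrt n}$, which suffices. We may thus assume that the $\tilde P$-law of $\log W$ converges to the same nonlattice limit. Call its characteristic function $\chi_n$.

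Fix $\eta\in(0,1)$. Choose a Fejér density $h$ with mass at least $e^{-\eta}$ on $[-\eta,\eta]$. Its Fourier transform vanishes outside some $[-K,K]$. The function $e^{3\eta}(\omega*h)(y+\eta)$ lies above $\omega$ and has integral $e^{3\eta}$. Fourier inversion gives
$$\tilde P[\omega(\Lambda-z)]\le\frac{e^{3\eta}}{2\pi}\int_{-K}^K|\chi_n(u)|^n\,du.$$

For independent copies $Y,Y'$ of $\log W$ under $\tilde P$, we have $1-|\chi_n(u)|^2=\mathbb E[1-\cos u(Y-Y')]$. Restrict this expectation to $|Y-Y'|<R$ for a large fixed $R$. By weak convergence it is at least $(1-\eta)\sigma^2u^2$ for all large $n$ and all $|u|\le u_0$, where $u_0>0$ is fixed. On $u_0\le|u|\le K$, locally uniform convergence keeps $|\chi_n|$ bounded away from one. The integral is therefore at most
$$(1+o(1))\sqrt{\frac{2\pi}{(1-\eta)n\sigma^2}}.$$
Let $\eta\to0$. ∎

For a fixed $W$ with $Q[\log W]\ge0$, Propositions 2(a) and 3 give $c_n\ge nQ[\log W]-\frac12-o(1)$, whatever the null. Part of this half nat can be regained by adapting the bet to the level of evidence.

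Let $\mathcal P$ now be convex and weakly compact. We use the following fact, from [10] and [14, Proposition 4.5]. If $\inf_{P\in\mathcal P}\mathrm{KL}(Q'\|P)$ is finite, it is attained at some $P'$, and there is a one-observation e-value equal to $dQ'/dP'$ almost surely under $Q'$. This e-value maximizes e-power under $Q'$.

Let $W_0$ be this e-value for $Q$. Assume that $\lambda=\log W_0$ is nonlattice, with mean $D$ and finite variance $\sigma^2$. Products of $W_0$ show that $g_n=nD$.

Put $\zeta=(\lambda-D)/\sigma$, and let $\zeta_n$ be $\zeta$ clipped at $\pm n^{1/8}$ and recentred. For large $n$ and $|t|\le n^{1/8}$, the law
$$dQ_t=(1+t\zeta_n/\sqrt n)\,dQ$$
has density in $[\frac12,\frac32]$. Let $P_t$ and $W_t$ be its closest null and optimal e-value. The gain from adapting the bet is
$$\Gamma_n(t)=n\,Q_t[\log(W_t/W_0)]\ge0.$$

**Proposition 4:** Under these assumptions,
$$g_n-c_n=\frac12-\int_{|t|\le n^{1/8}}\Gamma_n(t)\phi(t)\,dt+o(1).$$
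In particular $\limsup(g_n-c_n)\le\frac12$. No smaller constant holds for all such nulls.

**Proof:** *Perturbation estimates.* Put $y_t=\log(W_t/W_0)$. Since $W_t$ and $W_0$ are e-values, $Q[e^{y_t}]\le1$ and $Q_t[e^{-y_t}]\le1$. So $y_t\in L^2$, and $Q[y_t]\le0\le Q_t[y_t]$. Moreover,
$$\tfrac12Q[y_t^2]\le Q[e^{y_t}-1-y_t]+Q_t[e^{-y_t}-1+y_t]\le Q_t[y_t]-Q[y_t]\le\frac{|t|}{\sqrt n}\|y_t\|_2.$$
Thus $\|y_t\|_2\le2|t|/\sqrt n$ and $|Q[y_t]|\le2t^2/n$. For fixed $t$, the sum $Y_t=\sum_iy_t(X_i)$ is bounded in $L^2$.

Let $\Lambda=\sum_i\lambda(X_i)$, so that $T_n$ converges to a standard normal $T$. Take a smooth compactly supported $w$, and put $T_n'=T_n-\zeta(X_1)/\sqrt n$. By symmetry and independence,
$$\operatorname{Cov}(Y_t,w(T_n))=n\,Q\big[(y_t(X_1)-Q[y_t])(w(T_n)-w(T_n'))\big].$$
By dominated convergence, $\sqrt n(w(T_n)-w(T_n'))-\zeta(X_1)w'(T_n')\to0$ in $L^2$. Since $\mathbb E[w'(T)]=\mathbb E[Tw(T)]$, the covariance equals
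$$\sqrt n\,Q[\zeta y_t]\,\mathbb E[Tw(T)]+o(1).$$
The $L^2$ bound extends this to indicators of intervals. Also $\Gamma_n(t)=Q[Y_t]+t\sqrt n\,Q[\zeta y_t]+o(1)$. Writing $q_j=\mathbb P(T\in B_j)$, we obtain
$$Q[Y_{t_j};T_n\in B_j]=q_j\Gamma_n(t_j)+o(1).\tag{4}$$

*Upper bound on $c_n$.* The log-likelihood ratio against $P_{t_j}$ is
$$\Lambda^{(j)}=\Lambda+Y_{t_j}-\sum_i\log\Big(1+\frac{t_j\zeta_n(X_i)}{\sqrt n}\Big).$$
The last sum is $t_jT_n-t_j^2/2$ up to an error vanishing in $L^1$. Proposition 1 and (4) give
$$c_n\le nD+\sum_jq_j\Gamma_n(t_j)-\tfrac12\sum_jq_jt_j^2+o(1).\tag{5}$$

*Lower bound on $c_n$.* Apply Proposition 3 to each $Z_j=\sum_i\log W_{t_j}(X_i)$, and intersect the gates. Let $j(z)$ index the interval containing $(z-nD)/(\sigma\sqrt n)$, and define
$$Z=\inf\{z:Z_{j(z)}\le z\}.$$
If $Z>z$ then $Z_{j(z)}>z$, so $Z$ also satisfies (3). We get a p-value by reporting $\min\{1,(1+\varepsilon_n)e^{-Z}/\sqrt{2\pi n\sigma^2}\}$ on the gate, and one elsewhere.

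The statistic $Z$ lies between $\min_jZ_j$ and $\max_jZ_j$, so $Z-\Lambda$ is bounded in $L^2$. It equals $Z_j=\Lambda+Y_{t_j}$ on $\{T_n\in B_j\}$, outside an event of vanishing probability. Proposition 2(a) and (4) give
$$c_n\ge nD+\sum_jq_j\Gamma_n(t_j)-\tfrac12-o(1).\tag{6}$$

The function $\Gamma_n(t)=\max_{t'}nQ_t[y_{t'}]$ is convex. Comparing $P_t$ with $P_0$ gives $0\le\Gamma_n(t)\le n\,\mathrm{KL}(Q_t\|Q)\le t^2$. Hence the $\Gamma_n$ are uniformly Lipschitz on compact sets, and their Gaussian tail integrals are uniformly small. Refining the partition in (5) and (6) proves the formula.

*Sharpness.* Let $\mathcal P$ be all laws on $[0,1]$ with mean $\mu$. The optimal e-values have the form $1+\beta(x-\mu)$, with $-1/(1-\mu)\le\beta\le1/\mu$ [9]. Suppose the optimal $\beta$ for $Q$ is nonzero and interior. Then $v=(1-1/W_0)/\beta$ has mean zero. At $\beta$, the e-power under $Q_t$ has first derivative $tQ[\zeta_nv]/\sqrt n$ and second derivative $-Q[v^2]+o(1)$. Taylor expansion gives $\Gamma_n(t)\to\frac12t^2\operatorname{corr}(\zeta,v)^2$, and so
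$$g_n-c_n\longrightarrow\tfrac12\big(1-\operatorname{corr}_Q(\log W_0,\,1/W_0)^2\big).\tag{7}$$

By an affine change of variable, any nonconstant $W_0$ that is bounded away from $0$ and $\infty$ and has $Q[1/W_0]=1$ arises in this way. Let $1/W_0$ equal $\epsilon^{-2}$ with probability $\epsilon^3$ and be uniform on $[\frac12,\frac32]$ otherwise, then rescale it to mean one. As $\epsilon\to0$, its variance diverges, its covariance with $\log W_0$ stays bounded, and the variance of $\log W_0$ has a positive limit. The right side of (7) tends to $\frac12$. ∎

### 1.3 Cases with Several Worst Nulls

Without convexity, the best bet also depends on which null fits the sample best. We need a local limit theorem that tolerates this dependence.

**Proposition 5:** Let $Y_n$ be $n^{-1/2}$ times a sum of $n$ centred, square-integrable i.i.d. vectors whose first coordinate is nonlattice. Let $Y$ be its Gaussian limit. Let $u$ and $w$ be almost everywhere continuous for the law of $Y$, with $w$ bounded and nonnegative. For each $\epsilon>0$,
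$$Q\Big[w(Y_n);\,Y_{n,1}+\frac{u(Y_n)+\epsilon U}{\sqrt n}\in\cdot\Big]\longrightarrow\mathbb E[w(Y);Y_1\in\cdot\,]$$
in total variation.

**Proof:** Split $Y_n=Y_n'+Y_n''$, where $Y_n''$ contains the last $\lfloor\delta n\rfloor$ terms, and split $Y=Y'+Y''$ accordingly. Replacing $Y_n$ by $Y_n'$ inside $u$ and $w$ changes the measure by at most
$$Q|w(Y_n)-w(Y_n')|+2\|w\|_\infty\,Q\big[\min\{1,|u(Y_n)-u(Y_n')|/\epsilon\}\big].$$
This vanishes as $n\to\infty$ and then $\delta\to0$.

Stone's theorem [15] states that a sum of $N$ centred nonlattice i.i.d. variables of variance $s^2$ lies in $[x-\epsilon,x]$ with probability
$$\frac{\epsilon}{s\sqrt N}\,\phi\Big(\frac{x}{s\sqrt N}\Big)+o(N^{-1/2}),$$
uniformly in $x$. By Scheffé's lemma, $Y_{n,1}''+\epsilon U/\sqrt n$ converges to $Y_1''$ in total variation. It is independent of $Y_n'$.

The law of $Y_{n,1}'+u(Y_n')/\sqrt n$, weighted by $w(Y_n')$, converges weakly. Convolution with a fixed Gaussian turns this into convergence in total variation, with limit $\mathbb E[w(Y');Y_1\in\cdot\,]$. Let $\delta\to0$. ∎

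Let $\mathcal P=\{P_1,\dots,P_L\}$, with $P_1,\dots,P_L,Q$ distinct and mutually absolutely continuous. Assume $\lambda_i=\log(dQ/dP_i)\in L^2$, and write $\Lambda_i$ for its sum over the sample. Let $D=\min_iQ[\lambda_i]$, let $A$ be the set of minimizers, and assume $\lambda_i$ is nonlattice for $i\in A$.

Let $(Y_i)_{i\in A}$ be centred Gaussian with the covariance of $(\lambda_i)_{i\in A}$. Define
$$\Lambda=\min_{i\in A}\Lambda_i,\qquad T=\min_{i\in A}Y_i,\qquad J=\arg\min_{i\in A}Y_i.$$
Ties among the $Y_i$ have probability zero, because these $\lambda_i$ are distinct and have equal means.

**Proposition 6:** With $H$ denoting Shannon entropy,
$$g_n=Q[\Lambda]+H(J)+o(1),$$
while both $c_n$ and $\ell_n$ equal $Q[\Lambda]+H(J\mid T)+o(1)$. Both losses therefore converge to the mutual information $I(J;T)$.

**Proof:** *Upper bounds.* Let $J_n$ be the first index attaining $\Lambda$, and $T_n=(\Lambda-nD)/\sqrt n$. Then $(J_n,T_n)$ converges in law to $(J,T)$. For positive probability vectors $\pi_j$ on $A$, the statistics $\Lambda^{(j)}=\Lambda-\log\pi_j(J_n)$ satisfy (1). Apply Proposition 1, optimize the $\pi_j$, and refine the partition.

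*Lower bounds on $c_n$ and $g_n$.* Let $f_i$ be the density of $\mathbb P(T\in\cdot\,,J=i)$, and $f=\sum_if_i$. Conditioning on $Y_i$ shows that $f_i$ is continuous away from zero. Fix $K>1$ and $\epsilon>0$. Set $\psi(t,i)=\min\{K,f(t)/f_i(t)\}$, with value $K$ where $f_i=0$, and
$$Z=\Lambda+\log\psi(T_n,J_n)+\epsilon U.$$
Take a gate on which $\Lambda_i\ge\Lambda+cn$ for all $i\notin A$, for some $c>0$. Then
$$\nu_{P_i}\le e^\epsilon Q\big[\psi(T_n,J_n)e^{\Lambda-\Lambda_i};G_n,\,Z\in\cdot\,\big].$$
The contribution of $\{J_n\ne i\}$ has vanishing mass, by bounded convergence. Rescale $Z$ to $(Z-nD)/\sqrt n$. By Proposition 5, the contribution of $\{J_n=i\}$ converges in total variation to the measure with density $e^\epsilon\psi(t,i)f_i(t)\le e^\epsilon f(t)$.

Thus $\nu=\max_i\nu_{P_i}$ has mass at most $e^\epsilon+o(1)$. Proposition 2(b) gives
$$c_n\ge Q[\Lambda]+\mathbb E\log\psi(T,J)-\epsilon-o(1).$$
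Let $K\to\infty$ and $\epsilon\to0$. For $g_n$, use $\psi(i)=\min\{K,1/\mathbb P(J=i)\}$ and bound each mass separately.

*Making the statistic pivotal.* Fix finitely many events that separate $Q,P_1,\dots,P_L$, and assign each sample to the distribution nearest to its empirical frequencies. This gives a partition $\Omega_0,\dots,\Omega_L$ in which $\Omega_0$ is a gate and $P_i(\Omega_i)\ge1-\delta$, with $\delta\to0$. Shrink $G_n$ to lie in $\Omega_0$.

Put $\mu_i=P_i(G_n,Z\in\cdot\,)$ and $\bar\mu=\max_i\mu_i$. The mass of $\bar\mu$ is at most $L\delta$. Solve the following system for signed measures $\tau_l$:
$$\sum_{l=1}^LP_i(\Omega_l)\,\tau_l=(1+8\delta)\bar\mu-\mu_i,\qquad i=1,\dots,L.$$
In the maximum row-sum norm, the matrix is within $2\delta$ of the identity. For $\delta\le1/8$, its inverse is within $4\delta$ of the identity, and each right side lies between $8\delta\bar\mu$ and $2\bar\mu$. Hence $0\le\tau_l\le3\bar\mu$, so $\tau_l$ is a sub-probability measure for large $n$.

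Set $Z'=Z$ on $G_n$. On $\Omega_l$ with $l\ge1$, draw $Z'$ from $\tau_l$. In all remaining cases set $Z'=-\infty$. Under every $P_i$, the law of $Z'$ on $\mathbb R$ is $(1+8\delta)\bar\mu$. So $1/n+e^{Z'}$ is pivotal, with mean $1/n+(1+8\delta)\nu(\mathbb R)$. Normalizing it gives $\ell_n$ the same lower bound as $c_n$. ∎

The loss vanishes when one null is strictly closest to $Q$. It also vanishes for $N(\pm1,1)$ against $N(0,1)$, where $\ell_n=n/2-\sqrt{2n/\pi}+\log2+o(1)$. It is positive whenever exactly two nulls tie and their log-likelihood ratios have unequal variances. In that case $J$ is uniform, but the larger variance is selected with probability tending to one in the lower tail of $T$.

### 1.4 Smooth Nuisance Parameters

Let $\mathcal P=\{P_\theta:\theta\in\Theta\subset\mathbb R^k\}$, with every member equivalent to $Q$. Put $\lambda_\theta=\log(dQ/dP_\theta)$, with sample sum $\Lambda_\theta$. We assume the following.

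1. $Q[\lambda_\theta]$ has its minimum $D$ at the interior point $0$, and $\lambda_0$ is nonlattice with finite variance $\sigma^2$.
2. Near $0$, $\lambda_\theta(x)$ is twice continuously differentiable in $\theta$. The score $s=-\nabla\lambda_0$ and a local envelope of the Hessian are in $L^2$.
3. $Q[\nabla^2\lambda_0]$ is positive definite. We choose coordinates that make it the identity $\mathrm{Id}$.
4. For each $\delta>0$ there is $c>0$ such that $\inf_{|\theta|\ge\delta}\Lambda_\theta\ge\Lambda_0+cn$ on a gate.

The last condition follows by a finite covering argument if $\Theta$ is compact, the minimum is unique, and $\lambda_\theta$ is continuous with an $L^2$ envelope. Define
$$\Sigma=Q[ss^\top],\qquad b=Q[s(\lambda_0-D)]/\sigma,\qquad\Sigma'=\Sigma-bb^\top.$$
For a matrix with eigenvalues $\gamma_i$, let $\Psi=\frac12\sum_{\gamma_i>1}(\gamma_i-1-\log\gamma_i)$.

**Proposition 7:** Under these assumptions,
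$$g_n=nD-\Psi(\Sigma)+o(1),\qquad c_n=nD-\tfrac12|b|^2-\Psi(\Sigma')+o(1).$$

**Proof:** Let $S_n=n^{-1/2}\sum_is(X_i)$ and $T_n=(\Lambda_0-nD)/(\sigma\sqrt n)$. Since $Q[s]=0$, they have a centred Gaussian limit $(S,T)$. Given $T=t$, the law of $S$ is $N(tb,\Sigma')$. Take the reverse water-filling prior of rate-distortion theory,
$$\pi_t=N\big(tb,(\Sigma'-\mathrm{Id})_+\big),\qquad M_t(v)=\int e^{h\cdot v-|h|^2/2}\,\pi_t(dh).$$
We claim that, for all $h$ and $t$,
$$\mathbb E\Big[\frac{e^{h\cdot S-|h|^2/2}}{M_t(S)}\,\Big|\,T=t\Big]\le1,\qquad\mathbb E\log M_T(S)=\tfrac12|b|^2+\Psi(\Sigma').\tag{8}$$
To check this, diagonalize $\Sigma'$. For a coordinate of conditional mean $m$ and variance $\gamma$, the factor of $M_t$ is $dN(m,\max(\gamma,1))/dN(0,1)$. Its contribution to the first expectation is $1$ if $\gamma>1$, and $e^{-(1-\gamma)(h-m)^2/2}$ otherwise. Its expected logarithm is $m^2/2$, plus $\frac12(\gamma-1-\log\gamma)$ if $\gamma>1$.

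*Upper bound.* For fixed $R$, Taylor's theorem gives
$$\sup_{|h|\le R}\big|\Lambda_0-\Lambda_{h/\sqrt n}-h\cdot S_n+|h|^2/2\big|\to0\quad\text{in }L^1.$$
For large $R$, apply Proposition 1 with
$$\Lambda^{(j)}=-\log\int_{|h|\le R}e^{-\Lambda_{h/\sqrt n}}\,\pi_{t_j}(dh).$$
Up to the Taylor error, $\Lambda^{(j)}-\Lambda_0$ is a fixed Lipschitz function of $S_n$, so it is uniformly integrable. Letting $R\to\infty$ gives
$$\limsup(c_n-nD)\le-\sum_j\mathbb E[\log M_{t_j}(S);T\in B_j].$$
Since $\log M_t(v)$ is a quadratic polynomial in $(t,v)$, refinement gives $-\mathbb E\log M_T(S)$.

*Lower bound.* Fix $\eta\in(0,1)$. For small $\delta$, there is a gate on which condition 4 holds and $\nabla^2\Lambda_\theta\succeq(1-\eta)n\,\mathrm{Id}$ for $|\theta|\le\delta$. On it, for such $\theta$,
$$\Lambda_0-\Lambda_\theta\le h\cdot V_n-|h|^2/2,\qquad V_n=\frac{S_n}{\sqrt{1-\eta}},\quad h=\sqrt{(1-\eta)n}\,\theta.$$
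Define $M_t$ now for $V=S/\sqrt{1-\eta}$ in place of $S$, and put
$$\psi(t,v)=\min\{1/M_t(v),\,Ke^{-|v|^2/2}\},\qquad Z=\Lambda_0+\log\psi(T_n,V_n)+\epsilon U.$$
Because $1\le\psi e^{|v|^2/2}\le K$, the difference $Z-\Lambda_0$ is uniformly integrable. For $|\theta|\le\delta$,
$$\nu_{P_\theta}\le e^\epsilon Q[w_h(T_n,V_n);Z\in\cdot\,],\qquad w_h=\psi e^{|v|^2/2}e^{-|h-v|^2/2}.$$
For other $\theta$ the same holds with weight $Ke^{-cn}$.

Choose $R$ with $K\,\mathbb P(|V|\ge R)<\epsilon$. The Gaussian kernel is Lipschitz and decays at infinity. So there is a finite set $\mathcal H$ such that, for large $n$, each of these weights is at most $w_{h'}+\epsilon+K\mathbf 1\{|v|\ge R\}$ for some $h'\in\mathcal H$.

By Proposition 5 and (8), each $Q[w_{h'};Z\in\cdot\,]$ converges after rescaling, in total variation, to a measure below the law of $T$. All the $\nu_{P_\theta}$ therefore lie below one measure of mass at most $e^\epsilon(1+2\epsilon)+o(1)$. Apply Proposition 2(b), then let $\epsilon\to0$, $K\to\infty$ and $\eta\to0$.

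For $g_n$, use the single prior $N(0,(\Sigma-\mathrm{Id})_+)$ in both bounds. Then (8) holds without conditioning, with value $\Psi(\Sigma)$, and only the total masses need to be bounded. ∎

For exponential families, $g_n$ was studied in [6, 7] when $\Sigma\preceq\mathrm{Id}$ or $\Sigma\succeq\mathrm{Id}$. The new quantity here is $c_n$.

The loss $g_n-c_n$ vanishes in the limit if and only if $b=0$, that is, when the evidence is uncorrelated with the nuisance score. Indeed, passing from $\Sigma$ to $\Sigma'$ lowers the eigenvalues by a total of $|b|^2$, and each summand of $\Psi$ has slope below $\frac12$.

If $\Sigma'\succeq\mathrm{Id}$, the limiting loss is again a mutual information:
$$I(S;T)=-\tfrac12\log(1-b^\top\Sigma^{-1}b).$$
This can be arbitrarily large. Test $\{N(\theta,1)\}$ against the law of $aY$, where $Y$ is a centred mixture of two Gaussians with unequal weights. As $a\to\infty$ the limiting loss tends to $-\frac12\log(1-\operatorname{corr}(Y,Y^2)^2)$, which diverges as the components narrow.

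### 1.5 Pivots in Exponential Families

In the setting of Section 1.4, suppose $dP_\theta=e^{\theta\cdot s-\kappa(\theta)}dP_0$. Our normalization gives $\nabla\kappa(0)=0$ and $\nabla^2\kappa(0)=\mathrm{Id}$, and condition 4 follows from convexity. Assume that for some $m$:

- the sum of $m$ copies of $(\lambda_0,s)$ has a bounded density under $Q$;
- the sum of $m$ copies of $s$ has a density under $P_\theta$, bounded uniformly for $\theta$ near $0$.

**Proposition 8:** Under these assumptions,
$$\ell_n=nD-\tfrac12(\operatorname{tr}\Sigma-k-\log\det\Sigma')+o(1).$$
Equivalently, with $\gamma_i$ the eigenvalues of $\Sigma$,
$$g_n-\ell_n\longrightarrow I(S;T)+\tfrac12\sum_{\gamma_i<1}(\gamma_i-1-\log\gamma_i).$$

**Proof:** Now put $M_t=dN(tb,\Sigma')/dN(0,\mathrm{Id})$. The claim is that $\ell_n-nD\to-\mathbb E\log M_T(S)$.

*Upper bound.* The statistic $S_n$ is complete and sufficient, so by Basu's theorem [11] it is independent of every pivot under $P_0$. Hence $\Lambda_0-\log M(S_n)$ satisfies (1) for pivots whenever $M>0$ and $P_0[M(S_n)]=1$. Take $M$ to be $M_{t_j}$, clipped to $[1/K,K]$ and normalized. By the central limit theorem, the normalizer tends to one as $n\to\infty$ and then $K\to\infty$. Apply Proposition 1 and refine.

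*Lower bound.* Let $q_n$ be the density of $(T_n,S_n)$ under $Q$, and $r_n$ the density of $S_n$ under $P_0$. The conditional p-value
$$p=\frac1{r_n(S_n)}\int_{T_n}^\infty e^{-nD-\sigma\sqrt n\,t}q_n(t,S_n)\,dt$$
is exact by sufficiency.

The local limit theorem for densities [3, Theorem 19.1] says that, given finite variance and a convolution power with bounded density, the normalized densities converge uniformly. Thus $q_n\to q$ uniformly, where $q(t,v)=\phi(t)\phi(v)M_t(v)$. As $q$ is Lipschitz, for fixed $\eta>0$ and large $n$,
$$p\le\frac{e^{-\Lambda_0}(q(T_n,S_n)+\eta)}{\sigma\sqrt n\,r_n(S_n)}.$$

We bound $r_n$ by the saddlepoint method [2]. For small $\delta$ and $|v|\le\delta\sqrt n$, choose $\theta$ with $\nabla\kappa(\theta)=v/\sqrt n$. Changing measure to $P_\theta$ and using Fourier inversion gives
$$r_n(v)=(1+o(1))\,\frac{e^{n\kappa(\theta)-\sqrt n\,\theta\cdot v}}{\sqrt{(2\pi)^k\det\nabla^2\kappa(\theta)}}.$$
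This is uniform in $\theta$. Third moments are uniformly bounded, and the characteristic functions are bounded in $L^{2m}$ by Plancherel's theorem. Outside any neighbourhood of the origin their moduli stay uniformly below one, since $P_\theta$ is continuous in total variation. For $\delta$ small enough and $n$ large, it follows that $r_n(v)\ge e^{-\eta(1+|v|^2)}\phi(v)$.

On the gate $\{|S_n|\le\delta\sqrt n\}$ we thus have $p\le e^{-Z}/\sqrt{2\pi n\sigma^2}$, where
$$Z=\Lambda_0-\log\frac{\sqrt{2\pi}\,(q(T_n,S_n)+\eta)}{\phi(S_n)}-\eta(1+|S_n|^2).$$
Here $Z-\Lambda_0$ is bounded above and is $O(1+|S_n|^2)$. Uniform integrability of $|S_n|^2$ gives $Q[|S_n|^4;G_n]=o(n)$, so Proposition 2(a) applies. As $n\to\infty$ and then $\eta\to0$,
$$Q[Z]-nD\longrightarrow\tfrac12-\mathbb E\log M_T(S).$$
Subtracting the half nat finishes the proof. ∎

## 2 Implications and Limitations

At a fixed sample size, e-values can be strictly more efficient than every calibrated p-value, but in each setting above the advantage is bounded. For convex nulls it is asymptotically at most a factor $\sqrt e$ in geometric mean payoff. Equation (7) gives the exact value for testing a bounded mean, a basic problem in bandits and sequential learning. The growing loss from reporting $1/E$ can be avoided, since Proposition 3 shrinks that p-value by a factor of about $\sqrt{2\pi n\sigma^2}$.

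The results also limit invariant learning. If a representation of the sample has the same law under every null, then its likelihood ratio is a pivot. So $\ell_n$ is the supremum of the Kullback–Leibler divergence that such a representation can retain, however it is trained. Propositions 6 and 8 give this supremum to within $o(1)$. The mutual information term appears because the strength of the evidence itself says something about which nuisance value fits best.

Our constructions use a known alternative and a fixed sample size, and they are not guaranteed to remain valid under optional stopping. We have not treated lattice likelihood ratios. For pivots under curved or general convex nulls, $\ell_n\le c_n$ gives a lower bound on the loss, and we do not determine its exact value.

### Broader Impacts

These are mathematical results about the efficiency of tests. Anyone using Proposition 3 on data would need to bound $\varepsilon_n$ at the sample size in hand, since dropping it could overstate significance.
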